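# THE WORST-CASE ERROR TOLERANCE OF ANDERSON-TYPE METHODS FOR NON-CONTRACTIVE MAPPINGS DECAYS EXPONENTIALLY WITH THE REQUIRED DEPTH

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that the residual $g(x)-x$ of a possibly non-contractive mapping on $\mathbb R^n$ is evaluated with relative error $\tau$. We ask how small $\tau$ must be for the fixed point $x^*$ to be computable with a number of evaluations independent of $n$. If $I-g'(x^*)$ has condition number at most $K$ and a minimal polynomial of degree at most $m$, then the worst-case answer is $K^{-m/4}$, up to a factor polynomial in $m$ and $K$. For even $m$, we construct affine mappings on which exact Anderson acceleration of depth $m$ has sufficient gain at every step and terminates after $m+1$ evaluations. Yet if $2K^{-m/4}<\tau\le 1/4$, no deterministic method can guarantee to halve the residual within $(n-2m)/3$ evaluations. Conversely, a restarted variant with orthogonalized sample points converges locally, at a rate independent of $n$, whenever $\tau<K^{-m/4}/(500m^2K^2)$. The same exponent governs the radius of dimension-independent convergence for nonlinear mappings with exact evaluations. If a residual polynomial of degree $m$ merely has norm at most $\theta<1$ at $I-g'(x^*)$, the positive result persists with an extra factor $100^{-m}$ and further factors polynomial in $m$, $K$, and $1/(1-\theta)$.

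**Key words.** inexact Anderson acceleration, non-contractive mapping, lower bound, GMRES, pseudospectrum

**AMS subject classifications.** 65H10, 65F10, 65Y20

## 1. Introduction

Anderson acceleration [1] solves $x=g(x)$ by combining the last $m+1$ iterates with weights that minimize the combined residual. For affine mappings, its initial steps are closely related to GMRES [17], so it can succeed when the fixed point iteration diverges. An evaluation of $g$ often involves an inner iteration, and one must then decide how accurate that iteration should be.

Toth et al. [15] analyzed inaccurate evaluations for contractive mappings, assuming bounded weights. Pollock and Rebholz [9] obtained one-step bounds for the exact method that also cover non-contractive mappings. Xue [18] extended this analysis to errors of size $\tau\|g(x_j)-x_j\|$ and showed that the one-step factor tends to that of the exact method as $\tau\to0$, with or without contractivity. Both the error terms and the higher-order terms in [18] depend on the least-squares problems met during the run. Remark 3.2 of that paper suggests that exponential growth of the higher-order terms with $m$, present in the bound of [9], is not typical. The multi-step behavior is left open. The recent results on rates and on global convergence in [6, 10] concern exact evaluations and contractive mappings.

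Related work exists for linear systems. Inexact Krylov methods are exact methods for a perturbed matrix [13], and the effect of a perturbation on GMRES can be bounded through the pseudospectra of the given matrix [12]. It is well known that nonnormal matrices can be exponentially sensitive [16]. Without the transpose, even orthogonal systems can require $\Omega(n)$ exact products [4, 7], and the complexity for normal matrices with an angular gap in the spectrum is determined in [3]. The problems behind these lower bounds are already hard for exact GMRES. To our knowledge, it was not known how much accuracy is needed, in the worst case, on problems that the exact method solves quickly.

In this paper, we determine the exponent of this accuracy when $I-g'(x^*)$ has condition number at most $K$ and a minimal polynomial of degree at most $m$. For even $m$ and $2K^{-m/4}<\tau\le1/4$, every deterministic method needs about $n/3$ or more evaluations on some problem that exact Anderson acceleration solves with $m+1$ (Theorem 3.1). For a tolerance that is smaller by a factor polynomial in $m$ and $K$, a restarted variant converges locally at a rate independent of $n$ (Theorem 4.2). Nonlinearity has the same critical size as evaluation errors, again up to polynomial factors (Theorems 3.3 and 4.2). Thus a multi-step version of the results in [18] for this class must depend exponentially on $m$, and the base cannot be smaller than $K^{1/4}$. The lower bounds apply in particular to sliding-window Anderson acceleration of any depth. The convergence theorem is proved only for the restarted variant.

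Section 2 gives the assumptions and the tools. Section 3 contains the construction and the lower bounds, and Section 4 the convergence analysis. We compare the bounds in Section 5 and conclude in Section 6.

All norms are 2-norms, and arithmetic is exact. We write $\mathcal P_j$ for the real polynomials $q$ of degree at most $j$ with $q(0)=1$, and $\mathcal K_j(A,b)=\operatorname{span}\{b,\dots,A^{j-1}b\}$, with $\mathcal K_0=\{0\}$. The $j$th GMRES residual for $(A,b)$ is the shortest vector $q(A)b$ with $q\in\mathcal P_j$. It is orthogonal to $A\mathcal K_j(A,b)$.

## 2. Problem settings and preliminaries

Let $w(x)=g(x)-x$. The first assumption is that of [18], taken on the whole space.

**Assumption 1.** *The mapping $g:\mathbb R^n\to\mathbb R^n$ is differentiable and has a fixed point $x^*$. There are constants $\kappa_g,\sigma_g>0$ and $L_g\ge0$ such that, for all $x,y$,*

1. $\|g'(x)\|\le\kappa_g$;
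2. $\|g'(x)-g'(y)\|\le L_g\|x-y\|$;
3. $\big\|\big(I-\int_0^1g'((1-t)x+ty)\,dt\big)^{-1}\big\|\le1/\sigma_g$.

In particular, $\|x-x^*\|\le\|w(x)\|/\sigma_g$. The second assumption says that depth $m$ suffices for the linearized problem.

**Assumption 2.** *The matrix $A=I-g'(x^*)$ satisfies $\|A\|\|A^{-1}\|\le K$, and $\|p(A)\|\le\theta<1$ for some $p\in\mathcal P_m$.*

The case $\theta=0$ means that the minimal polynomial of $A$ has degree at most $m$.

An evaluation at $x_j$ returns a vector $\widehat w_j$ with
$$\|\widehat w_j-w_j\|\le\tau\|w_j\|,\qquad w_j=w(x_j).\tag{2.1}$$
A *method* is any deterministic rule that chooses $x_j\in\mathbb R^n$ from $x_0$ and $\widehat w_0,\dots,\widehat w_{j-1}$. It may use $n$, $\tau$, and the constants in the assumptions. Its memory and its search directions are unrestricted. Algorithm 1 is an example, and it is called exact if $\tau=0$.

> **Algorithm 1.** Anderson acceleration of depth $m$.
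>
> 1. Evaluate $\widehat w_0$ and set $x_1=x_0+\widehat w_0$.
> 2. For $j=1,2,\dots$:
>    - Evaluate $\widehat w_j$.
>    - Minimize $\big\|\sum_{i=\max\{0,j-m\}}^j\alpha_i\widehat w_i\big\|$ subject to $\sum_i\alpha_i=1$.
>    - Set $x_{j+1}=\sum_i\alpha_i(x_i+\widehat w_i)$.

**Remark 2.1.** For the exact algorithm, write the minimum at step $j$ as $\sin\varphi_j\,\|w_j\|$. The linear term in the one-step bounds of [9, 18] has the factor $\kappa_g\sin\varphi_j$. We say that the step has *sufficient gain* if this factor is less than one.

### 2.1. Preliminaries

**(a) The exact algorithm for affine mappings.** We recall the argument of [17]. Let $w(x)=A(x^*-x)$, where $A$ is nonsingular with a minimal polynomial of degree $m$. Call $b$ *regular* for $A$ if $Y_j^TAY_j$ is nonsingular for $1\le j\le m$, where $Y_j=[b,\dots,A^{j-1}b]$. Suppose that $b=w_0$ is regular, and let $r_j$ be the GMRES residuals for $(A,b)$.

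For $j<m$, we have $r_j\ne0$ because $Y_m$ has full rank. Hence $r_j\in\mathcal K_{j+1}\setminus\mathcal K_j$, since no nonzero vector of $\mathcal K_j$ is orthogonal to $A\mathcal K_j$. If the affine hull of $x_0,\dots,x_j$ is $x_0+\mathcal K_j$, then $x_{j+1}=\bar x_j+r_j$, where $\bar x_j\in x_0+\mathcal K_j$ is the GMRES iterate. By induction, this holds for all $j\le m$. Since $r_j\ne r_{j-1}$ and $r_m=0$, we obtain
$$w_j=(I-A)r_{j-1},\qquad \|r_j\|<\|r_{j-1}\|\quad(1\le j\le m),\qquad x_{m+1}=x^*.\tag{2.2}$$

**(b) Confining a method to a Krylov space.** We use a version of the rotation argument of Nemirovsky [8]. Let $M$ be a matrix of order $n'$, let $c\in\mathbb R^{n'}$, $\eta>0$, and $n\ge n'+k$, and define on $\mathbb R^n$
$$f(x)=\eta\big((c,0)-(M\oplus I)x\big).$$
We claim that for every method started at $x_0=0$ there is an orthogonal $Q$ such that the answers $\widehat w_j=Qf(Q^Tx_j)$ satisfy
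$$\|\widehat w_j\|\ge\eta\min_{q\in\mathcal P_j}\|q(M)c\|\qquad(0\le j\le k).\tag{2.3}$$

Let $u_1,\dots,u_k$ be coordinate vectors of the second block, and put
$$V_j=\mathcal K_j(M,c)\oplus\operatorname{span}\{u_1,\dots,u_j\},\qquad W_j=\mathcal K_j(M,c)\oplus\operatorname{span}\{u_1,\dots,u_{j-1}\}.$$
Both $V_{j-1}$ and $f(V_{j-1})$ lie in $W_j$. Suppose that $Q^Tx_i\in V_i$ for $i<j$. Changing $Q$ on $W_j^\perp$ affects neither these inclusions nor the first $j$ answers, so it does not affect $x_j$. If $x_j$ has a nonzero component orthogonal to $QW_j$, change $Q$ so that $Qu_j$ is parallel to that component. Then $Q^Tx_j\in V_j$. After $k$ such steps, the first block of $f(Q^Tx_j)$ has the form $\eta q(M)c$ with $q\in\mathcal P_j$ for every $j\le k$. This proves (2.3).

**(c) Green functions.** We need the following standard facts [11, Chapters I and II]. Let $\Lambda\subset\mathbb C$ be compact with nonempty interior, let $D$ be the unbounded component of its complement, and let $\mu$ be its equilibrium probability measure. The function
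$$G(z)=\int\log|z-\zeta|\,d\mu(\zeta)-\iint\log|\xi-\zeta|\,d\mu(\xi)\,d\mu(\zeta)\tag{2.4}$$
is nonnegative, locally bounded, and harmonic off $\Lambda$. It vanishes on the bounded components of $\mathbb C\setminus\Lambda$ and equals $\log|z|+O(1)$ at infinity. It tends to zero on $\partial D$ outside a polar set, and such a set can be ignored in the maximum principle for subharmonic functions that are bounded above. If $\Lambda\subset\{|z|\le r\}$, then $G(z)\ge\log(|z|/r)$.

If $\Lambda$ lies in an annulus $\Omega$ with Green kernel $G_\Omega(z,\zeta)$, then some probability measure $\nu$ on $\Lambda$ minimizes the energy $\iint G_\Omega\,d\nu\,d\nu$. Its potential nowhere exceeds this minimum [11, Section II.5]. Consequently,
$$\int G_\Omega(z,\zeta)\,d\nu(\zeta)\le\iint G_\Omega\,d\mu\,d\mu\qquad(z\in\Omega).\tag{2.5}$$

**(d) GMRES for a perturbed matrix.** The use of pseudospectra and Green functions to bound GMRES is classical [5, 12, 16]. We need a version that does not involve a contour length. Let $\|A^{-1}\|=1$, $\|A\|\le K$, and $0<\epsilon<1$, and let $G$ belong to the pseudospectrum
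$$\Lambda=\{z:\sigma_{\min}(zI-A)\le\epsilon\}.$$
Suppose that $G(0)>0$, so that $0\in D$. Let $\widehat A=A+F$ with $\|F\|\le\epsilon/2$, and let $r$ be the $d$th GMRES residual for $(\widehat A,b)$.

The function $\psi(z)=r^T\widehat A(zI-\widehat A)^{-1}b$ is holomorphic in $D$ and is bounded there by $(3K/\epsilon)\|r\|\|b\|$. The orthogonality of $r$ gives $\psi(0)=-\|r\|^2$ and $\psi(z)=O(|z|^{-d-1})$ at infinity. The maximum principle for $\log|\psi|+dG$ yields
$$\|r\|\le\frac{3K}{\epsilon}\,e^{-dG(0)}\|b\|.\tag{2.6}$$

## 3. Lower bounds for all methods

Throughout this section, $m=2\ell\ge2$ is even, $K\ge1$, $k\ge1$, and $n\ge3k+2m$. We put $R=\sqrt K$, so that $R^\ell=K^{m/4}$. For an orthogonal $Q$, we write $g_Q(x)=Qg(Q^Tx)$. Passing from $g$ to $g_Q$ preserves both assumptions, and it only rotates the iterates of the exact Algorithm 1 started at zero.

### 3.1. The construction

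Let $e_0,\dots,e_{m-1}$ be the coordinate vectors of $\mathbb R^m$, with $e_m=e_0$. Define the weighted cyclic shift
$$Be_i=\begin{cases}R\,e_{i+1},&0\le i<\ell,\\ R^{-1}e_{i+1},&\ell\le i<m.\end{cases}$$
Its minimal polynomial is $z^m-1$, and its condition number is $K$. Over half a cycle, $B$ amplifies $e_0$ by $K^{m/4}$. The error will feed the amplified component back to $e_0$ and couple many copies of $B$ in doing so.

For a nonsingular $C\in\mathbb R^{N\times N}$ and $y\in\mathbb R^N$, put
$$E=R^{-\ell}e_0e_\ell^T\otimes(C-C^{-1}),\qquad M=(I+E)(B\otimes I_N),\qquad \Phi y=e_\ell\otimes y+R^{-\ell}e_0\otimes Cy.$$
The matrix $M$ is nonsingular because $E^2=0$. For $0\le i<\ell$,
$$M^i(e_0\otimes y)=R^ie_i\otimes y,\qquad M^i(e_\ell\otimes y)=R^{-i}e_{\ell+i}\otimes y.$$
One more multiplication gives
$$M^\ell(e_0\otimes y)=R^\ell e_\ell\otimes y+e_0\otimes(C-C^{-1})y,\qquad M^\ell(e_\ell\otimes y)=R^{-\ell}e_0\otimes y.$$
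Since $I+(C-C^{-1})C=C^2$, it follows that $M^\ell\Phi=\Phi C$. Moreover, $M^i\Phi y$ has no $e_\ell$-component for $0<i<\ell$. Therefore every polynomial $q(z)=\sum_iq_iz^i$ satisfies
$$(e_\ell^T\otimes I_N)\,q(M)\Phi y=\sum_iq_{i\ell}\,C^iy.\tag{3.1}$$

We let $y$ be the first coordinate vector, set $c=\Phi y$, and make two choices of $C$. In both, $\|Cy\|=1$, so that $\|c\|^2=1+K^{-m/2}$. In both, $mN+k\le n$.

*First choice.* Let $N=\lfloor k/\ell\rfloor+1$, and let $C$ be the cyclic permutation matrix of order $N$. This is the standard example of GMRES stagnation [7]. For $q\in\mathcal P_k$, the first entry of (3.1) equals one. Hence
$$\|E\|\le2K^{-m/4},\qquad \|q(M)c\|\ge1\quad(q\in\mathcal P_k).\tag{3.2}$$

*Second choice.* Let $0<s\le1/2$, let $S$ be the cyclic permutation matrix of order $\lfloor k/m\rfloor+1$, and take
$$C=\begin{bmatrix}0&I-sS\\ I&0\end{bmatrix},\qquad\text{so that}\qquad C-C^{-1}=\begin{bmatrix}0&-sS\\ -sS(I-sS)^{-1}&0\end{bmatrix}.$$
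Let $q\in\mathcal P_j$ with $j\le k$, and put $J=\lfloor j/m\rfloor$. Write $\sum_iq_{im}z^i=\sum_{i=0}^Ja_i(1-z)^i$, so that $\sum_ia_i=1$. Since $C^2=(I-sS)\oplus(I-sS)$, the first half of (3.1) is the first column of $\sum_ia_is^iS^i$. By the Cauchy–Schwarz inequality, its squared norm satisfies
$$\sum_{i=0}^Ja_i^2s^{2i}\ge\Big(\sum_{i=0}^Js^{-2i}\Big)^{-1}\ge(1-s^2)s^{2J}.$$
Hence
$$\|E\|\le2sK^{-m/4},\qquad\|q(M)c\|\ge\tfrac{\sqrt3}{2}\,s^{\lfloor j/m\rfloor}\quad(q\in\mathcal P_j,\ j\le k).\tag{3.3}$$

For either choice, we define on $\mathbb R^n$
$$A_1=(B\otimes I_N)\oplus I,\qquad x^*=(M^{-1}c,0),\qquad f(x)=\eta(M\oplus I)(x^*-x).$$
The matrix $A_1$ has minimal polynomial $z^m-1$, and its singular values lie in $[1/R,R]$. The function $f$ has the form required in (2.3).

### 3.2. Inexact evaluations

Let $0<\tau\le1/4$. If $\tau>2K^{-m/4}$, use the first choice of $C$. Otherwise, use the second with $s=\tau K^{m/4}/4$. In both cases, $\|E\|<\tau$.

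We first arrange that the exact algorithm does not stagnate. Since $m$ is even, $z^m-1$ has a real divisor of every degree $j\le m$. Thus for each $j$ some vector $b$ generates a $j$-dimensional invariant Krylov space of $A_1$. For this vector, $A_1Y_j=Y_jT$ with $T$ nonsingular, and so $\det(Y_j^TA_1Y_j)\neq0$. Each of these determinants is therefore a nonzero homogeneous polynomial in $b$. It follows that the regular vectors form a dense cone of full measure.

Consequently, there are orthogonal matrices $Z$ arbitrarily close to $I$ for which $A_1Z^Tx^*$ is regular for $A_1$. Define
$$A=\eta ZA_1Z^T,\qquad g(x)=x+A(x^*-x).$$
Then $w(0)$ is regular for $A$, and $f(x)=(M\oplus I)ZA_1^{-1}Z^Tw(x)$. The matrix in this identity equals $I+(E\oplus0)$ when $Z=I$. We can thus choose $Z$ so that
$$\|f(x)-w(x)\|\le\tfrac12(\|E\|+\tau)\|w(x)\|\le\tau\|w(x)\|\qquad\text{for all }x.\tag{3.4}$$

Assumption 1 holds with $\kappa_g=1+\eta R$, $\sigma_g=\eta/R$, and $L_g=0$. The mapping is non-contractive, because $g'$ has the eigenvalue $1+\eta$. For $\eta R<1$, (2.2) gives
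$$\kappa_g\sin\varphi_j\le\frac{1+\eta R}{1-\eta R}\,\frac{\|r_j\|}{\|r_{j-1}\|}\qquad(1\le j\le m).$$
The last ratio is less than one and does not depend on $\eta$. Hence every step has sufficient gain when $\eta$ is small.

Finally, let a method be given, and take $Q$ from (2.3). By (3.4), the answers $Qf(Q^Tx_j)$ satisfy (2.1) for $g_Q$. The true residuals therefore obey
$$\frac{\|w_j\|}{\|w_0\|}\ge\frac{1-\tau}{1+\tau}\,\frac{\|\widehat w_j\|}{\|\widehat w_0\|}\ge\frac35\,\frac{\min_{q\in\mathcal P_j}\|q(M)c\|}{\sqrt{1+K^{-m/2}}}.$$
In the first case, $K^{-m/2}<1/64$, and (3.2) bounds this from below by $0.59$. In the second case, (3.3) bounds it by $0.36\,s^{\lfloor j/m\rfloor}$. We have proved the following theorem.

**Theorem 3.1.** *Let $m\ge2$ be even, $K\ge1$, $0<\tau\le1/4$, $k\ge1$, and $n\ge3k+2m$. There is an affine mapping $g$ on $\mathbb R^n$ that satisfies Assumptions 1 and 2, with $\theta=0$ and with $\kappa_g>1$ as close to one as desired, and that has the following properties for $x_0=0$.*

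1. *For every orthogonal $Q$, the exact Algorithm 1 applied to $g_Q$ has sufficient gain at the steps $1,\dots,m$, and $x_{m+1}$ is the fixed point.*
2. *For every method, there are an orthogonal $Q$ and evaluations of $g_Q$ satisfying (2.1) such that, for $0\le j\le k$,*
$$\frac{\|w_j\|}{\|w_0\|}>\begin{cases}\dfrac12&\text{if }\tau>2K^{-m/4},\\[2mm] \dfrac13\Big(\dfrac{\tau K^{m/4}}4\Big)^{\lfloor j/m\rfloor}&\text{if }\tau\le2K^{-m/4}.\end{cases}$$

**Remark 3.2.**

- The computed residual is a fixed matrix times the true residual. Thus the errors need not vary from one evaluation to the next.
- By (2.2), the exact algorithm terminates from almost every starting point. A small $\eta$ is used only for the claims on $\kappa_g$ and on the gain. Part 2 holds for every $\eta>0$.
- The theorem does not contradict the one-step result [18, Theorem 4.1], whose constants depend on the run. We do not assert that the least-squares matrices in the example are well conditioned.
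- Randomization does not help in large dimension, if the errors may depend on the step. Fix $k$, let $n\to\infty$, and draw $Q$ from the Haar measure. Split $u=Q^Tx_j$ orthogonally as $u'+u''$ with $u'\in\mathcal K_j(M,c)\oplus\{0\}$, and answer $Q(f(u')-\eta u'')$. This answer depends on $Q$ only through its restriction to $\mathcal K_{j+1}$. Given the restriction to $\mathcal K_j$ and the random choices of the method, the direction of $u''$ is therefore uniform in $\mathcal K_j^\perp$. With probability tending to one, its first $mN$ entries have norm $o(\|u''\|)$ for all $j\le k$. The other entries then give $\eta\|u''\|\le(1+o(1))\|f(u)\|$. Hence the answer differs from $Qf(u)$ by $o(\|f(u)\|)$, and $\|f(u')\|\le(1+o(1))\|f(u)\|$. The margins in (3.4) and in the constants $0.59$ and $0.36$ absorb these changes. If we answer $Qf(u)$ whenever (2.1) would otherwise fail, Part 2 holds with probability tending to one.

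### 3.3. Exact evaluations of a nonlinear mapping

A weak nonlinearity can play the role of the error. Assume that $K^{m/4-1}\ge16$, use the first choice of $C$, and take $\eta=1$. The matrix $\Delta=(M\oplus I)-A_1$ satisfies
$$\|\Delta\|\le2RK^{-m/4}\le\frac1{8R}.$$

Define $\Psi(u)=(2\|u\|^2-\|u\|^4)u$ for $\|u\|\le1$, and $\Psi(u)=u$ otherwise. With $t=\|u\|^2\le1$,
$$\Psi'(u)=(2t-t^2)I+4(1-t)uu^T.$$
Thus $\Psi'$ is continuous and $\Psi'(0)=0$. The eigenvalues of $\Psi'(u)$ are $2t-t^2$ and $6t-5t^2$, so $\|\Psi'\|\le2$. The derivative of $\Psi'$ in a unit direction has norm at most $\sqrt t\,(12-4t)\le8$ in the unit ball and vanishes outside it. Hence $\Psi'$ has Lipschitz constant $8$.

Put $\varrho=1/(2R)$ and
$$g(x)=x+A_1(x^*-x)+\varrho\,\Delta\,\Psi\big((x^*-x)/\varrho\big).$$
Then $I-g'(x^*)=A_1$, and every $I-g'(x)$ lies within $1/(4R)$ of $A_1$. Assumption 1 holds with
$$\kappa_g=1+2R,\qquad\sigma_g=\frac3{4R},\qquad L_g=32K^{1-m/4}.$$

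Moreover, $w(x)=f(x)$ whenever $\|x-x^*\|\ge\varrho$. Since $\|M\oplus I\|\le2R$, this includes every $x$ with $\|f(x)\|\ge1$. By (2.3) and (3.2), the answers $Qf(Q^Tx_j)$, $0\le j\le k$, have norm at least one. They are therefore *exact* residuals of $g_Q$. Since $\|w_0\|=\|c\|\le1.002$, we obtain the next result.

**Theorem 3.3.** *Let $m\ge2$ be even and $K\ge1$, with $K^{m/4-1}\ge16$. Let $k\ge1$ and $n\ge3k+2m$. There is a mapping $g$ on $\mathbb R^n$ that satisfies Assumptions 1 and 2, with $\theta=0$ and*
$$L_g\|w(0)\|/\sigma_g^2\le60K^{2-m/4},$$
*and that has the following property. For every method started at $x_0=0$ there is an orthogonal $Q$ such that, with exact evaluations of $g_Q$, we have $\|w_j\|\ge0.99\|w_0\|$ for $0\le j\le k$.*

## 4. Convergence below the threshold

We now show that the exponent $m/4$ in Section 3 cannot be increased when $\theta=0$, and we also treat $0<\theta<1$. Let $A$ satisfy Assumption 2, scaled so that $\|A^{-1}\|=1$. Let $0<\epsilon<1/(2m)$, and define $\Lambda$ and $G$ as in Section 2.1(d). Put
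$$\Omega=\{z:e^{-1/m}<|z|<Ke^{1/m}\},\qquad a=\log K+2/m.$$
The singular values of $A$ lie in $[1,K]$, so
$$\|(zI-A)^{-1}\|\le2m\qquad(z\notin\Omega).\tag{4.1}$$
In particular, $\Lambda\subset\Omega$. In view of (2.6), we seek a lower bound for $G(0)$.

### 4.1. A minimal polynomial of low degree

Suppose that $\theta=0$. Let $\chi$ be the minimal polynomial of $A$, with roots $\lambda_i\in\Omega$ listed according to multiplicity. Since $\chi(z)(zI-A)^{-1}$ is a matrix polynomial, the function
$$\log\|(zI-A)^{-1}\|-\sum_iG_\Omega(z,\lambda_i)$$
extends subharmonically across the $\lambda_i$. By (4.1), it is at most $\log(2m)$ in $\Omega$. This is an annular analogue of the resolvent estimates by Blaschke products; see [14]. It follows that $\sum_iG_\Omega(z,\lambda_i)\ge\log\frac1{2m\epsilon}$ on $\Lambda$. We integrate against $\nu$ and apply (2.5) at each of the at most $m$ roots. This gives
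$$\log\frac1{2m\epsilon}\le m\iint G_\Omega\,d\mu\,d\mu.\tag{4.2}$$

To compare this energy with $G(0)$, write $z=\sqrt K\,e^{t+\mathrm i\alpha}$ and $\zeta=\sqrt K\,e^{s+\mathrm i\beta}$, where $|t|,|s|<a/2$. Let
$$\Gamma(z,\zeta)=\log\frac{\sqrt{|z\zeta|}}{|z-\zeta|}=-\frac{|t-s|}2+\sum_{j\ge1}\frac{e^{-j|t-s|}}j\cos j(\alpha-\beta).$$
By (2.4), $G(0)=\iint\Gamma\,d\mu\,d\mu$. We claim that
$$\Gamma+\frac a4-G_\Omega=\frac{ts}a+\sum_{j\ge1}\frac{e^{-ja/2}}j\left(\frac{\cosh jt\,\cosh js}{\cosh(ja/2)}+\frac{\sinh jt\,\sinh js}{\sinh(ja/2)}\right)\cos j(\alpha-\beta).\tag{4.3}$$
Indeed, for fixed $\zeta$, both sides are harmonic in $z\in\Omega$ and continuous up to the boundary. The expansion of $\Gamma$ shows that they agree for $t=\pm a/2$.

The series in (4.3) converges uniformly on $\Lambda\times\Lambda$. After expanding $\cos j(\alpha-\beta)$, every term on the right is a positive multiple of $\phi(z)\phi(\zeta)$ for a real function $\phi$. Its double integral against $\mu$ is therefore nonnegative. Hence $\iint G_\Omega\,d\mu\,d\mu\le G(0)+a/4$. Together with (4.2) and $2\sqrt e<4$, this yields
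$$G(0)\ge\frac1m\log\frac1{4m\epsilon K^{m/4}}.\tag{4.4}$$

### 4.2. A general residual polynomial

Now let $0\le\theta<1$, and suppose that
$$14m\epsilon K^{m/4}\le(1-\theta)100^{-m}.\tag{4.5}$$
Put $P(r)=\max_{|z|=r}|p(z)|\ge1$, and consider the matrix polynomial
$$H(z)=(p(z)I-p(A))(zI-A)^{-1}.$$
By (4.1), $\|H(z)\|\le4mP(|z|)$ on $\partial\Omega$.

Let $|z|=r=e^{t-1/m}$ with $0<t<a$. The value of $P$ is at most $P(r)$ on the inner boundary circle and at most $e^{m(a-t)}P(r)$ on the outer one. Hadamard's three-circles theorem gives
$$\|H(z)\|\le4mP(r)e^{mt(a-t)/a}\le7mK^{m/4}P(r).$$
For $z\in\Lambda$, apply $p(z)I-p(A)=H(z)(zI-A)$ to a unit vector $v$ with $\|(zI-A)v\|\le\epsilon$. We obtain $|p(z)|\le\theta+\epsilon\|H(z)\|$. By (4.5) and the monotonicity of $P$, for every $r>0$,
$$|p(z)|\le\theta+\tfrac12(1-\theta)100^{-m}P(r)\qquad(z\in\Lambda,\ |z|\le r).\tag{4.6}$$

We use two observations. First, let $\omega(r)=\min_{|z|=r}G(z)$. Suppose that $|p|\le c_1$ on $\Lambda\cap\{|z|\le r\}$ and $P(r)\le c_2$, where $0<c_1<c_2$. Since $G\ge0$, the maximum principle on $\{|z|<r\}\setminus\Lambda$ gives
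$$G(z)\ge\omega(r)\,\frac{\log(|p(z)|/c_1)}{\log(c_2/c_1)}\qquad(|z|\le r).\tag{4.7}$$

Second, there is an $r'\le r/2$ with
$$\min_{|z|=r'}|p(z)|\ge10^{-m}P(r).\tag{4.8}$$
To see this, write $p(z)=\prod_i(1-z/z_i)$ and put $\tilde p(x)=\prod_i(1-x/|z_i|)$. Then $|p(z)|\ge|\tilde p(|z|)|$. The extremal growth property of the Chebyshev polynomial $T_m$ gives
$$P(r)\le\tilde p(-r)\le T_m(5)\max_{[0,r/2]}|\tilde p|\le10^m\max_{[0,r/2]}|\tilde p|.$$

We now move inward from $r=4K$. There $\omega(r)\ge1$, because $\Lambda\subset\{|z|\le K+\epsilon\}$. Three cases can occur.

- If $r\le1/2$, then $G$ is harmonic on the closed disk of radius $r$, and $G(0)\ge\omega(r)$. We stop.
- If $r>1/2$ and $P(r)<100^m$, then (4.6) allows $c_1=(1+\theta)/2$ and $c_2=100^m$ in (4.7). This gives $G(0)\ge\omega(r)(1-\theta)/(12m)$. We stop.
- Otherwise, (4.6) allows $c_1=100^{-m}P(r)$ and $c_2=P(r)$. By (4.7) and (4.8), $\omega(r')\ge\omega(r)/2$ for some $r'\le r/2$. We continue from $r'$.

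If the last case occurs $i$ times, then $2^i<16K$. Therefore $G(0)\ge(1-\theta)/(192mK)$. Combining this bound and (4.4) with (2.6) proves the following theorem.

**Theorem 4.1.** *Let $A$ satisfy Assumption 2 with $\|A^{-1}\|=1$. Let $\epsilon>0$ and $\gamma$ satisfy one of the following conditions:*

1. $\theta=0$, $\ 4m\epsilon K^{m/4}<1$, *and* $\ \gamma=\frac1m\log\frac1{4m\epsilon K^{m/4}}$;
2. $14m\epsilon K^{m/4}\le(1-\theta)100^{-m}$ *and* $\ \gamma=\frac{1-\theta}{192mK}$.

*Then, for every real $F$ with $\|F\|\le\epsilon/2$, every $b\in\mathbb R^n$, and every $d\ge1$, the $d$th GMRES residual for $(A+F,b)$ has norm at most $(3K/\epsilon)e^{-\gamma d}\|b\|$.*

### 4.3. A restarted method

Algorithm 2 applies the Anderson minimization to points with orthogonal offsets. It is a form of finite-difference Newton–GMRES [2], with an increment large enough to withstand the errors (2.1).

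> **Algorithm 2.** One cycle of the restarted method, with input $x$ and $d$.
>
> 1. Evaluate $\widehat w_0$ at $y_0=x$. If $\widehat w_0=0$, return $x$.
> 2. Set $h=\|\widehat w_0\|/\sigma_g$ and $v_1=\widehat w_0/\|\widehat w_0\|$.
> 3. For $j=1,\dots,d$:
>    - Evaluate $\widehat w_j$ at $y_j=x+hv_j$.
>    - Orthogonalize a copy of $\widehat w_j$ against $v_1,\dots,v_j$. If the remainder is zero, leave the loop. Otherwise, normalize it to obtain $v_{j+1}$.
> 4. Minimize $\|\sum_j\alpha_j\widehat w_j\|$ subject to $\sum_j\alpha_j=1$, using all evaluated points.
> 5. Return $x^+=\sum_j\alpha_jy_j$.

Take $\epsilon\le1/8$ and $\gamma$ as in Theorem 4.1, and assume that
$$d=\Big\lceil\frac1\gamma\log\frac{3K}{\epsilon^2}\Big\rceil,\qquad\delta:=\tau+\frac{L_g\|w(x)\|}{\sigma_g^2}\le\frac\epsilon{16K\sqrt d}.\tag{4.9}$$
Neither the algorithm nor $\delta$ changes when the residuals, $L_g$, and $\sigma_g$ are multiplied by a common positive factor. We may thus assume $\|A^{-1}\|=1$, and then $\sigma_g\le1$. We may also assume $w(x)\ne0$.

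Put $b(y)=A(x^*-y)$, and let $\mathcal B$ be the closed ball of radius $3\|w(x)\|/\sigma_g$ about $x^*$. For $y\in\mathcal B$, Taylor's theorem gives
$$\|w(y)-b(y)\|\le\frac{L_g}2\|y-x^*\|^2\le\frac32(\delta-\tau)\|b(y)\|.$$
By (2.1), both $w(y)$ and any computed residual at $y$ lie within $2\delta\|b(y)\|$ of $b(y)$. Note that $2\delta\le\epsilon/8\le1/64$.

All $y_j$ belong to $\mathcal B$, and $h\ge(1-2\delta)\|b(x)\|$. Since $b(x)-b(y_j)=hAv_j$, we have
$$\frac{\widehat w_0-\widehat w_j}h=Av_j+f_j,\qquad\|f_j\|\le2\delta\Big(\frac{2\|b(x)\|}h+K\Big)\le8K\delta.$$
As in the theory of inexact Krylov methods [13], define $F=\sum_jf_jv_j^T$ and $\widehat A=A+F$. The $v_j$ are orthonormal, so
$$\|F\|\le8K\sqrt d\,\delta\le\epsilon/2,\qquad\widehat w_j=\widehat w_0-h\widehat Av_j.$$

Hence the directions used by the algorithm span $\mathcal K_d(\widehat A,\widehat w_0)$. This remains true after an early exit, because their span is then invariant. With $s=x^+-x$, the minimizing combination $r=\widehat w_0-\widehat As$ is therefore the $d$th GMRES residual for $(\widehat A,\widehat w_0)$. Theorem 4.1 and (4.9) give $\|r\|\le\epsilon\|\widehat w_0\|$.

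Since $\widehat As$ is an orthogonal projection of $\widehat w_0$, we also have $\|s\|\le\frac{16}{15}\|\widehat w_0\|$. The identity $b(x^+)=(b(x)-\widehat w_0)+r+Fs$ now yields
$$\|b(x^+)\|\le\Big(\frac18+\frac{23}{15}\cdot\frac{65}{64}\Big)\epsilon\|b(x)\|\le1.7\,\epsilon\|b(x)\|.$$
It follows that $x^+\in\mathcal B$ and that $\|w(x^+)\|\le\frac{65}{63}\cdot1.7\,\epsilon\|w(x)\|\le2\epsilon\|w(x)\|$. In particular, (4.9) holds again at $x^+$. This proves the convergence theorem.

**Theorem 4.2.** *Let $g$ satisfy Assumptions 1 and 2, and let $\epsilon\le1/8$ and $\gamma$ satisfy one of the two conditions of Theorem 4.1. Suppose that (4.9) holds at the starting point. Then, for all evaluations satisfying (2.1), every successive cycle of Algorithm 2 uses at most $d+1$ evaluations and gives*
$$\|w(x^+)\|\le2\epsilon\,\|w(x)\|.$$

**Remark 4.3.** The theorem requires neither contractivity nor any hypothesis on the weights or the least-squares problems that arise during the run. The algorithm does use $\sigma_g$, and its cycle length $d$ is in general larger than $m$.

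## 5. Examples

The following examples compare the bounds of Sections 3 and 4.

**Example 1 (the critical tolerance).** Let $\theta=0$, and choose $\epsilon=K^{-m/4}/(4em)$. Then $\gamma=1/m$ and
$$d=\big\lceil m\log(48e^2m^2K^{1+m/2})\big\rceil\le m^2(7+2\log K)\le7m^2K^2.$$
Since $64e\sqrt7<500$, Theorem 4.2 applies whenever
$$\tau+\frac{L_g\|w(x_0)\|}{\sigma_g^2}\le\frac{K^{-m/4}}{500\,m^2K^2}.\tag{5.1}$$

Consider the affine mappings that satisfy Assumption 2 with $\theta=0$. Let $\tau^*(m,K)$ be the supremum of those $\tau\le1/4$ for which some method halves the residual of every such mapping within a number of evaluations depending only on $m$, $K$, and $\tau$. For even $m$, Theorem 3.1 and (5.1) give
$$\frac{K^{-m/4}}{500\,m^2K^2}\le\tau^*(m,K)\le2K^{-m/4}.$$
For odd $m\ge3$, the upper bound holds with $m-1$ in place of $m$. Thus the residuals must be evaluated to $\frac m4\log_{10}K+O(\log(mK))$ correct digits in the worst case, and this many digits suffice. By Theorem 3.3 and (5.1), the critical value of $L_g\|w(x_0)\|/\sigma_g^2$ has the same exponent.

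The experiments in [18] use $\tau=10^{-3}$ with depths up to $15$. For $K=10$ and $m=14$, we have $2K^{-m/4}\approx6.3\times10^{-4}$. At these parameters, that tolerance already fails for every method on a suitable problem from Theorem 3.1.

**Example 2 (the rate below the threshold).** Fix $K\ge1$ and $0<\rho<1$. Consider affine mappings with $\theta=0$, put $\tau=\rho^mK^{-m/4}$, and let $m\to\infty$ through even values. With $\epsilon=m\tau$, we have $\gamma\to\log(1/\rho)$ and
$$d=(2+o(1))\,\frac{\log(1/\tau)}{\log(1/\rho)}=O(m).$$
Hence (4.9) holds for large $m$. The convergence factor of Algorithm 2 per evaluation is then at most $(2m\tau)^{1/(d+1)}=\sqrt\rho+o(1)$. By Theorem 3.1, no method can guarantee a factor below $4^{-1/m}\rho$ in all dimensions. In this regime, the asymptotic number of evaluations per digit is optimal within a factor $2+o(1)$.

**Example 3 (a fixed gain).** For $0<\theta<1$, choose $\epsilon$ so that equality holds in (4.5). Then $d$ is bounded by a polynomial in $m$, $K$, and $1/(1-\theta)$. Theorem 4.2 permits a tolerance equal to $100^{-m}K^{-m/4}$ divided by such a polynomial. The mappings of Theorem 3.1 also belong to this class, so the same upper bound on the tolerance applies. We do not claim that the constant $100$ is optimal.

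## 6. Conclusion

A relative error that is harmless for one step of Anderson acceleration can, over many steps, defeat every method. For mappings whose linearization has condition number at most $K$ and a minimal polynomial of degree at most $m$, the worst-case threshold for dimension-independent convergence is $K^{-m/4}$, up to factors polynomial in $m$ and $K$. This holds both for the evaluation error and for the scaled initial residual. We have not determined the best polynomial factors, the exact base of the exponential when $\theta>0$, or the tolerance of the unmodified sliding-window algorithm, which may be smaller.
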